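# THE EFFECT OF OUTLIERS ON ADVERSARIALLY ROBUST LEARNING OF VC CLASSES: A THRESHOLD AT HALF THE MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial training has been argued to protect linear classifiers against outliers. We ask whether any learner can resist both outliers and test-time perturbations of radius $\varepsilon$, given only that a class of VC dimension $d$ separates the data with margin $\gamma$. If the outliers may depend on the clean sample, the worst-case answer changes at $\varepsilon=\gamma/2$.

For every $\varepsilon\in(\gamma/2,\gamma]$ we construct a class in Hilbert space (in the plane if $\varepsilon=\gamma$) with the following property. Every learner whose worst-case robust error tends to zero on clean samples has worst-case robust error tending to one under any fixed positive fraction of outliers. For fixed $\varepsilon/\gamma$, a learner with small error $\alpha$ on clean samples breaks down at a fraction $O(\alpha/d)$, and bagged adversarial training attains this order.

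For $\varepsilon\le\gamma/2$, on every VC class and in every metric space, a single learner has error $O(d/n)$ on $n$ clean examples and error $O(d\eta)+o(1)$ under every outlier fraction $\eta$. We also treat non-separable data. For separable data with outliers at rate $\eta\le1/2$ that depend only on earlier examples, we attain the optimal limiting error $\eta/(2(1-\eta))$. The results are statistical, and our learners need not be efficient.

## 1 INTRODUCTION

A classifier can be attacked through its test inputs and through its training set. Adversarial training (Madry et al., 2018) addresses the first threat by solving

$$\min_{h\in\mathcal H}\ \sum_{i=1}^n\ \max_{u\in B(x_i,\varepsilon)}\mathbf 1[h(u)\ne y_i],\tag{1}$$

or a surrogate of this problem. The paper *The Effect of Adversarial Training: A Theoretical Characterization* (henceforth EAT) argues that it also addresses the second. In its setting, most data are linearly separable with a large margin, and a few outliers are found to have little influence on the solution. EAT leaves the theory of nonlinear models open.

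There is reason to hope for a general theorem, because a VC class can be learned under either threat alone. Without test-time attacks, empirical risk minimization has error $O(\eta+d\log n/n)$ under a fraction $\eta$ of outliers. Without outliers, every VC class is robustly learnable (Montasser et al., 2019).

In this paper, we show that these guarantees cannot be combined in general. Suppose the data are separable with margin $\gamma$, and the outliers are chosen after seeing the clean sample. For $\gamma/2<\varepsilon\le\gamma$ we construct classes on which every accurate learner is unstable. In particular, once $n\gg d$, any learner with error $O(d/n)$ on clean samples is driven to error $1/2$ by a *constant number* of correctly labeled outliers. We determine the trade-off between accuracy and stability on these classes up to constant factors.

We then show that this conflict disappears at $\varepsilon\le\gamma/2$, for every VC class. There one learner keeps the rate $O(d/n)$ and withstands a fraction $\Omega(1/d)$ of outliers for large $n$.

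Finally, we examine two of our assumptions. The achievable trade-off extends to non-separable data, given polynomially many examples. If the data are separable and outliers cannot depend on later examples, the test-time attack adds nothing to the limiting error.

### 1.1 RELATED WORK

Montasser et al. (2019) prove that (1) can fail on VC classes, although improper learners succeed. Our construction borrows their use of perturbations that are private to a hypothesis. Sample complexity linear in $d$ is now known (Montasser, 2026; Hanneke & Shaeiri, 2026). Lemma 1 is a version of the bagging approach of the former, and we do not claim it as new. Its proof uses a conditioning argument as in Aden-Ali et al. (2024). These results assume independent samples. Learning with $\varepsilon<\gamma$ is studied by Ashtiani et al. (2023).

Our two outlier models are nasty noise (Bshouty et al., 2002) and malicious noise (Valiant, 1985; Kearns & Li, 1993). Blanc (2026) determines their optimal errors without test-time attacks, and Theorem 5 extends his malicious-noise result. Jia et al. (2021) use bagging against poisoning. Errors of order $d\eta$ also occur when the training set is poisoned separately for each test point (Hanneke et al., 2022). In our lower bound, one poisoned set damages almost all test points. It is thus a backdoor, and Manoj & Blum (2021) relate backdoors to excess capacity and robust generalization.

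Adaptive contamination is harder than oblivious contamination in distribution learning (Lechner et al., 2025). It also degrades known optimal PAC learners (Larsen et al., 2026). Blanc & Valiant (2025) prove that the two kinds are equivalent at a sample cost depending on the domain size, whereas we ask for guarantees depending only on $d$.

## 2 NOTATIONS AND ASSUMPTIONS

**Notations.** Inputs lie in a metric space with closed balls $B(x,r)$, and labels lie in a finite set. For a class $\mathcal H$, let $d\ge1$ be the VC dimension of its error sets $\{(x,y):h(x)\ne y\}$. With two labels this is the usual VC dimension. We write $C$ for absolute constants and identify a sample with its empirical distribution. We make the usual measurability assumptions, which are unnecessary for discrete distributions.

A classifier $f$ is *$r$-robust at $(x,y)$* if $f\equiv y$ on $B(x,r)$. Its robust error $L_r(f;P)$ is the probability that this fails for $(x,y)\sim P$. A discarded example is replaced by a symbol $\bot$, at which every classifier counts as correct and robust.

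**Definition 1** ($\gamma$-strongly separable). *A distribution $P$ is $\gamma$-strongly separable if $L_\gamma(h;P)=0$ for some $h\in\mathcal H$.*

**Definition 2** (Adaptive outliers). *An adversary with budget $k$ sees $P$ and $S\sim P^n$, and replaces at most $k$ entries to obtain $S'$. For a learner $\mathcal A$ and $0<\varepsilon\le\gamma$, set*

$$R_k(\mathcal A)=\sup\ \mathbb E\,L_\varepsilon(\mathcal A(S');P).$$

*The supremum is over $\gamma$-strongly separable $P$ and adversaries with budget $k$. The learner may be randomized and may output any classifier.*

Thus $R_0$ is the robust error obtained from clean samples. For a training radius $\rho$ and a finite sequence $T$, let $h_T$ solve (1) on $T$ at radius $\rho$, with ties broken by a fixed rule.

**Definition 3** (Confidence). *For a finitely supported $Q$ and a bag size $m$, the vote and the robust confidence are*

$$F_Q(u,y)=\Pr_{T\sim Q^m}[h_T(u)=y],\qquad q_Q(x,y)=\min_{u\in B(x,\rho)}F_Q(u,y),$$

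*with $q_Q(\bot)=1$. Bagged adversarial training on $Q$ predicts a label with the largest vote.*

The minimum exists because $F_Q$ takes finitely many values. The bagged classifier is $\rho$-robust wherever $q_Q>1/2$. Coupling the bags gives

$$\sup|q_Q-q_{Q'}|\le\sup|F_Q-F_{Q'}|\le m\,\mathrm{TV}(Q,Q').\tag{2}$$

We use two classical facts about a family $\mathcal E$ of sets and a sample $S\sim P^n$. If $\mathcal E$ has VC dimension at most $d$, then (Vershynin, 2018, Section 8.3)

$$\mathbb E\sup_{E\in\mathcal E}|P(E)-S(E)|\le C\sqrt{d/n}.\tag{3}$$

If $\mathcal E$ has at most $\Pi$ traces on any $2n$ points, then some $E\in\mathcal E$ satisfies $P(E)>2S(E)+t$ with probability at most $4\Pi e^{-nt/4}$ (Anthony & Shawe-Taylor, 1993). Integrating gives

$$\mathbb E\sup_{E\in\mathcal E}\big(P(E)-2S(E)\big)\le C\log(2\Pi)/n.\tag{4}$$

## 3 STABILITY CHANGES AT HALF THE MARGIN FOR $\gamma$-STRONGLY SEPARABLE DATA

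### 3.1 Accuracy Can Force Instability When $\varepsilon>\gamma/2$

We begin with a lower bound that applies to every learner.

**Theorem 1.** *Let $\gamma/2<\varepsilon\le\gamma$, let $J\ge1$ be an integer, and put $\kappa=4\varepsilon^2/(4\varepsilon^2-\gamma^2)$. There is a binary class on the Hilbert space $\ell^2$, with $d\le CJ\log(2\kappa)$, such that for all $n\ge1$, all $k\ge0$ and every learner,*

$$R_k\ \ge\ 1-2\sqrt{R_0\left(1+\frac{n}{J(k+1)}\right)}.\tag{5}$$

*All outliers used are labeled correctly by the separating hypothesis. If $\varepsilon=\gamma$, the class can be taken on the Euclidean plane, with $d\le J$. For any given $n$, the space $\ell^2$ can be replaced by $\mathbb R^D$ with $D=O(\kappa^2Jn)$, at the cost of subtracting $0.01$ from the right side of (5).*

The proof is in Appendix B. The outliers imitate a rare positive subpopulation, on which an accurate learner must be robust. The adversary chooses this subpopulation so that its perturbation balls avoid those of the observed negative examples, but meet those of almost all unobserved ones. Unless the budget is exceeded, the result is a sample with exactly the law of a clean sample from another random separable problem.

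The theorem has three consequences.

- If $R_0\to0$, then $R_{\lfloor\eta n\rfloor}\to1$ for every fixed $\eta>0$.
- If $R_0\le\alpha\le1/32$, then $R_k\ge1/2$ once $k+1\ge32\alpha n/J$. For $\alpha=O(J/n)$, a constant number of outliers suffices.
- Since $R_0\le R_k$, even a learner that knows $k$ has $R_k\ge\frac1{18}\min\{1,J(k+1)/n\}$.

The planar class consists of linear classifiers over a fixed feature map into $\mathbb R^{2J+2}$. Linear classifiers on the raw Euclidean input behave differently, since their robust error sets also have VC dimension $O(d)$ (Cullina et al., 2018). For them, (4) shows that (1) is stable. This does not follow from the VC dimension of the class alone.

### 3.2 Bagged Adversarial Training Attains the Best Trade-off

All our upper bounds use the following lemma, proved in Appendix A.

**Lemma 1.** *Use training radius $\rho$ and bag size $m$.*

*(a) If $Q$ is finitely supported and $\rho$-strongly separable, then $Q(q_Q\le1-t)\le Cd/(mt^2)$ for all $t\in(0,1]$.*

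*(b) If $P$ is $\rho$-strongly separable, $S\sim P^n$ and $n\ge8m$, then $\mathbb E\,P(q_S\le3/4)\le Cd/m$.*

**Theorem 2.** *For every class and every $\varepsilon\le\gamma$, bagged adversarial training with radius $\varepsilon$ and bag size $m$ satisfies $R_k\le Cd/m$ whenever $8m(k+1)\le n$.*

*Proof.* By (2), $q_{S'}\ge q_S-mk/n\ge q_S-1/8$. The output is therefore robust wherever $q_S>3/4$, and Lemma 1(b) applies. $\square$

For any $\alpha\in[Cd/n,1]$, taking $m$ of order $d/\alpha$ gives error $\alpha$ under a fraction $\Omega(\alpha/d)$ of outliers. For fixed $\varepsilon/\gamma>1/2$ this matches Theorem 1. In that range, the minimax error in the worst case over classes is

$$\Theta\big(\min\{1,\ d(k+1)/n\}\big).$$

This holds for all $d$ above a constant depending on $\varepsilon/\gamma$, and for all $d$ if $\varepsilon=\gamma$.

### 3.3 Accuracy and Stability Are Compatible When $\varepsilon\le\gamma/2$

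In Theorem 2, large bags give accuracy and small bags give stability. Theorem 1 says that a learner may be forced to choose between the two. At half the margin, all bag sizes can be used together.

Given $S'$ with $n\ge8$, train at radius $\rho=2\varepsilon$ as follows.

1. Discard the examples at which $h_{S'}$ is not $2\varepsilon$-robust. Call the result $S''$.
2. For $l=0,\dots,\lfloor\log_2(n/8)\rfloor$, let $F_l$ be the vote on $S''$ with bag size $2^l$.
3. At an input $u$, find the largest $l$ for which some label $y$ satisfies $F_l(\cdot,y)>1/2$ throughout $B(u,\varepsilon)$, and predict that label. If there is no such $l$, predict a fixed label.

**Theorem 3.** *For every class on every metric space and every $\varepsilon\le\gamma/2$, this learner satisfies, simultaneously for all $k\ge0$,*

$$R_k\ \le\ \frac{Cd}{n}\Big(1+k+\log(k+1)\log n\Big).$$

Thus $R_0\le Cd/n$ and $\limsup_nR_{\lfloor\eta n\rfloor}\le Cd\eta$. By Theorem 1, no such general guarantee holds at any larger ratio $\varepsilon/\gamma$.

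The proof, in Appendix C, rests on the fact that outliers cannot greatly reduce the ordinary accuracy of a vote, even when they destroy its robustness. Step 3 needs robustness at one level and only ordinary accuracy at the levels above it. The use of a half-radius ball is related to the reduction from detection to classification of Tramèr (2022).

## 4 ADVERSARIAL TRAINING WHEN DATA ARE NOT STRONGLY SEPARABLE

Now let $P$ be arbitrary, and put $\mathrm{OPT}=\inf_{h\in\mathcal H}L_\varepsilon(h;P)$. Using radius $\varepsilon$, discard the examples at which $h_{S'}$ is not robust to obtain $S''$. Draw a sequence $V$ of $M=\lceil48m\log(2m)\rceil$ entries from $S''$, uniformly with replacement. Output the classifier $f$ given by bagged adversarial training on $V$ with bag size $m$.

**Theorem 4.** *For every $P$ and every adaptive adversary with budget $k\le n/(16m)$,*

$$\mathbb E\,L_\varepsilon(f;P)\le\mathrm{OPT}+\frac{Cd}{m}+C\sqrt{\frac{m\log(2m)\log(2n)}{n}}.$$

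The proof is in Appendix D. With $\widetilde O(d/\alpha^3)$ examples, we get excess error $\alpha$ under a fraction $\Omega(\alpha/d)$ of outliers. Together with Theorem 1, this shows that the worst-case limiting excess error for known $\eta$ is $\Theta(\min\{1,d\eta\})$, as for separable data. Targeted poisoning differs in this respect: its non-separable rate is $\widetilde\Theta(\sqrt{d\eta})$ (Chornomaz et al., 2025).

## 5 CONFIDENCE GIVES OPTIMAL STABILITY TO ONLINE OUTLIERS

The outliers in Theorem 1 depend on the entire sample. We now show that this dependence is essential. In the *online* model, the learner receives the examples in order. At each step, independently with probability $\eta$, an adversary who knows $P$ and the past chooses the example. Otherwise the example is a fresh draw from $P$.

For every subset of the first $n_0$ positions, run bagged adversarial training on that subset. Use radius $\varepsilon$ and bag size $\lfloor j/8\rfloor$, where $j$ is the size of the subset; if $j<8$, take a fixed classifier. Call the resulting family $\mathcal G$. For a distribution $\mu$ on $\mathcal G$, define the confidence

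$$r_\mu(x,y)=\Pr_{g\sim\mu}[g\text{ is }\varepsilon\text{-robust at }(x,y)].$$

Choose $\mu$ to minimize the cross-entropy $-\sum\log r_\mu$ over the remaining examples, omitting those at which no member of $\mathcal G$ is robust.

Finally, draw $g\sim\mu$ and an independent uniform $\xi\in(0,1)$, and set $\theta=\min\{1,1/(2\xi)\}$. At an input $u$, the output $f$ predicts the label whose $\mu$-vote exceeds $\theta$ if there is one, and predicts $g(u)$ otherwise. The test-time attacker sees the resulting $f$.

**Theorem 5.** *Let $P$ be $\varepsilon$-strongly separable and let $n_0=\min\{n,\lceil(d^2n)^{1/3}\rceil\}$. For every $\eta\le1/2$ and every online adversary,*

$$\mathbb E\,L_\varepsilon(f;P)\le\frac{\eta}{2(1-\eta)}+C\left(\frac dn\right)^{1/3}.$$

*No learner can improve the first term if two hypotheses of $\mathcal H$ are both constant on each of two $\varepsilon$-balls, agreeing on one and disagreeing on the other.*

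The learner does not know $\eta$. The proof, in Appendix E, uses the optimality condition for mixture likelihoods (Lindsay, 1983). This condition bounds the total confidence that outliers can take from the clean examples.

## 6 CONCLUSION

We studied when robustness to perturbations and stability to adaptive outliers can be guaranteed together from the VC dimension alone. Above half the margin, error $\alpha$ is compatible in the worst case only with an outlier fraction of order $\alpha/d$. At or below half the margin, one learner built from adversarial training is both accurate and stable.

Our lower bound concerns constructed classes, and we do not show that it holds for a particular network architecture. We also leave open whether the factor $d$ multiplying $k$ in Theorem 3 is necessary, and whether the sample sizes in Theorems 4 and 5 can be reduced.

## REFERENCES

I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.

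M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.

H. Ashtiani, V. Pathak and R. Urner. Adversarially robust learning with tolerance. *ALT*, 2023.

G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

N. Bshouty, N. Eiron and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 2002.

B. Chornomaz, Y. Koren, S. Moran and T. Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. 2025.

D. Cullina, A. N. Bhagoji and P. Mittal. PAC-learning in the presence of evasion adversaries. *NeurIPS*, 2018.

EAT. *The Effect of Adversarial Training: A Theoretical Characterization*. Manuscript.

S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.

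S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

J. Jia, X. Cao and N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*, 2021.

M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 1993.

K. G. Larsen, C. Pabbaraju and A. Shetty. Learning with monotone adversarial corruptions. 2026.

T. Lechner, A. Bie and G. Kamath. On the learnability of distribution classes with adaptive adversaries. *ICML*, 2025.

B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *Annals of Statistics*, 1983.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

N. Manoj and A. Blum. Excess capacity and backdoor poisoning. *NeurIPS*, 2021.

O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026.

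O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

L. G. Valiant. Learning disjunctions of conjunctions. *IJCAI*, 1985.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A PROOF OF LEMMA 1

*Proof.* (a) Let $W$ be the set of support points with $q_Q\le1-t$, and assume $w=Q(W)>0$. For each $e=(x,y)\in W$, fix $u_e\in B(x,\rho)$ with $F_Q(u_e,y)\le1-t$. These points depend on $Q$ but not on a particular bag.

The sets $E_h=\{e=(x,y)\in W:h(u_e)\ne y\}$ are preimages of error sets under one fixed map. Their VC dimension is therefore at most $d$. By the choice of $u_e$,

$$\mathbb E_T\,Q(E_{h_T}\mid W)\ge t.$$

Separability makes $h_T$ robust at every entry of $T$, so $E_{h_T}$ contains no entry of $T$. Let $j\sim\mathrm{Bin}(m,w)$ count the entries lying in $W$. Given $j$, these entries are independent draws from $Q(\cdot\mid W)$. Apply (3), using the trivial bound when $j=0$, and then Jensen's inequality:

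$$t\le C\,\mathbb E\sqrt{\frac d{j+1}}\le C\sqrt{\frac d{mw}}.$$

Here we used $\mathbb E(j+1)^{-1}\le((m+1)w)^{-1}$. Rearranging proves (a).

(b) Append an independent $e\sim P$ to $S$, obtaining $S^+$. By (2), $q_{S^+}(e)\le q_S(e)+1/8$. By exchangeability and (a),

$$\Pr[q_S(e)\le3/4]\le\Pr[q_{S^+}(e)\le7/8]=\mathbb E\,S^+(q_{S^+}\le7/8)\le Cd/m.\qquad\square$$

## B PROOF OF THEOREM 1

**The class.** Fix centers $c_1,c_2,\dots$ at mutual distance at least $10\gamma$. A *code* is a nonempty finite set $a\subset\mathbb N$. Give each code a unit vector $v_a$, specified below, and define

$$x_{j,a}=c_j+2\varepsilon v_a\ \ (j\in a),\qquad Z_a=\bigcup_{j\in a}\big(B(c_j,\gamma)\cap B(x_{j,a},\gamma)\big),\qquad N=\bigcup_jB(c_j,\gamma).$$

For a set $A$ of at most $J$ codes, let $h_A$ be $-1$ on $N\setminus\bigcup_{a\in A}Z_a$ and $+1$ elsewhere. These functions form $\mathcal H$. They have the following properties.

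1. If $j\in a\in A$, then $h_A$ is $\gamma$-robust at $(x_{j,a},+1)$, because $B(x_{j,a},\gamma)\cap N\subset Z_a$.
2. If $j$ lies in no member of $A$, then $h_A$ is $\gamma$-robust at $(c_j,-1)$.
3. No classifier is $\varepsilon$-robust at both $(c_j,-1)$ and $(x_{j,a},+1)$, because the two balls share the midpoint of their centers.
4. Every $h_A$ labels every $x_{j,a}$ positively, because $2\varepsilon>\gamma$ gives $x_{j,a}\notin N$.

**Its VC dimension.** If $\varepsilon=\gamma$, take distinct unit vectors in the plane. The sets $Z_a=\{c_j+\gamma v_a:j\in a\}$ are then disjoint. A shattered set lies in their union and has at most one point in each. Its all-positive labeling forces its size to be at most $J$.

To represent this class linearly, choose distinct reals $t_a$. Map $Z_a$ to $(0,1,t_a,\dots,t_a^{2J})$, and every other point $u$ to $(h_\emptyset(u),0,\dots,0)$. Take the weight vector consisting of $1$ followed by the coefficients of $-\prod_{a\in A}(t-t_a)^2$. Its score is nonnegative exactly where $h_A=+1$.

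In the general case, choose vectors with $\langle v_a,v_{a'}\rangle\le1/(2\kappa)$ for $a\ne a'$, for instance orthonormal vectors in $\ell^2$. If $c_j+u\in B(x_{j,a},\gamma)$, then $u\neq0$ and

$$\langle u,v_a\rangle\ge\frac{\|u\|^2+4\varepsilon^2-\gamma^2}{4\varepsilon}\ge\frac{\|u\|}{\sqrt\kappa}.$$

If this holds for $b$ codes, summing gives $b^2/\kappa\le\|\sum v_a\|^2\le b+b^2/(2\kappa)$. Hence $b\le2\kappa$, and each point lies in at most $2\kappa$ of the sets $Z_a$.

Consequently, at most $2\kappa s$ codes affect any $s\ge J$ given points, and $\mathcal H$ induces at most $(2e\kappa s/J)^J$ labelings on them. Comparing with $2^s$ gives $d\le CJ\log(2\kappa)$.

**Two experiments.** Fix $\beta\in(0,1)$, put $p=\beta/J$, and fix an integer $L>n$. All sets below lie in $\Omega=\{1,\dots,(J+1)L\}$.

In the *clean experiment*, choose uniformly at random disjoint sets $G,a_1,\dots,a_J$, with $|G|=L$ and $|a_i|=L-n$. The distribution $P$ spreads mass $1-\beta$ uniformly over $\{(c_j,-1):j\in G\}$. For each $i$, it spreads mass $p$ uniformly over the $i$th positive component $\{(x_{j,a_i},+1):j\in a_i\}$. The learner receives a sample from $P^n$.

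In the *corrupted experiment*, choose only $G,a_1,\dots,a_{J-1}$ in this way. Define $P'$ by omitting the $J$th component and dividing the other masses by $1-p$. Draw $S\sim(P')^n$. The adversary chooses $a_J$ uniformly among the subsets of $G$ of size $L-n$ that avoid the indices of all negative examples in $S$. It then replaces each entry independently with probability $p$ by $(x_{j,a_J},+1)$, with a fresh uniform $j\in a_J$ each time. We impose the budget later.

By properties 1 and 2, both $P$ and $P'$ are $\gamma$-strongly separable. By property 4, the outliers are correctly labeled.

**The learner cannot tell them apart.** We claim that $(a_1,\dots,a_J)$ and the learner's sample have the same joint law in both experiments. We check this in four steps.

First, the types of the entries are independent in both. An entry is negative with probability $1-\beta$ and belongs to each positive component with probability $p$.

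Second, given the types, the negative indices have the pattern of repetitions of independent uniform draws from a set of size $L$. This also holds in the corrupted experiment, because the replaced positions are chosen independently of $S$.

Third, condition on the types and this pattern. In both experiments the sets $a_1,\dots,a_J$ have size $L-n$, are disjoint, and avoid the negative indices. The joint law of the sets and the negative indices is invariant under permutations of $\Omega$. These permutations act transitively on such configurations, so the law is uniform in both experiments.

Finally, given all of the above, the positive indices are independent and uniform in their respective sets. This proves the claim.

**The error.** Let $f$ be the learner's output. Let $\delta$ be the expected fraction of $j\in a_J$ for which $f$ is not $\varepsilon$-robust at $(x_{j,a_J},+1)$. By the claim, $\delta$ is the same in both experiments. In the clean experiment the $J$ components are symmetric, so $\beta\delta\le R_0$.

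In the corrupted experiment $a_J\subset G$, and each $(c_j,-1)$ with $j\in G$ has $P'$-mass at least $(1-\beta)/L$. Property 3 gives

$$\mathbb E\,L_\varepsilon(f;P')\ge(1-\beta)\Big(1-\frac nL\Big)(1-\delta)\ge1-\beta-\frac nL-\frac{R_0}\beta.$$

To respect the budget, the adversary does nothing when more than $k$ positions are selected. By Markov's inequality this has probability at most $np/(k+1)$. Writing $K=1+n/(J(k+1))$, we obtain

$$R_k\ge1-\frac nL-\beta K-\frac{R_0}\beta.$$

Take $\beta=\sqrt{R_0/K}<1$, or let $\beta\to0$ if $R_0=0$. Letting $L\to\infty$ proves (5).

For the finite-dimensional statement, fix $L=100n$ and keep only the codes contained in $\Omega$. There are $2^{O(Jn)}$ of them. By Hoeffding's inequality and a union bound, normalized random sign vectors in dimension $O(\kappa^2Jn)$ have the required inner products with positive probability. $\square$

## C PROOF OF THEOREM 3

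*Proof.* We may assume $n\ge8(k+1)$, since the bound is trivial otherwise. As $2\varepsilon\le\gamma$, the separating hypothesis has at most $k$ robust errors on $S'$ at radius $2\varepsilon$. So does $h_{S'}$. Hence $S''$ differs from $S$ in at most $2k$ positions. It is also $2\varepsilon$-strongly separable, by $h_{S'}$.

Let $q_l$ be the robust confidence of $F_l$ at radius $2\varepsilon$. Let $i$ be the largest integer with $2^i\le n/(8(k+1))$. The number of levels above $i$ is $s\le\lceil\log_2(k+1)\rceil$.

**A sufficient condition for robustness.** Suppose that

$$q_i(x,y)>1/2\qquad\text{and}\qquad F_l(x,y)>1/2\ \text{ for all }l>i.\tag{6}$$

Let $u\in B(x,\varepsilon)$. Since $B(u,\varepsilon)\subset B(x,2\varepsilon)$, level $i$ qualifies in Step 3. The selected level $l$ therefore satisfies $l\ge i$, and (6) gives $F_l(x,y)>1/2$.

Since $x\in B(u,\varepsilon)$, the predicted label $y'$ also satisfies $F_l(x,y')>1/2$. Thus $y'=y$, and the output is $\varepsilon$-robust at $(x,y)$. It remains to bound the probability that (6) fails.

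**Level $i$.** By (2), $q_i\ge q_S-2k\cdot2^i/n\ge q_S-1/4$, where $q_S$ uses bag size $2^i$. Lemma 1(b) yields

$$\mathbb E\,P(q_i\le1/2)\le Cd\,2^{-i}.\tag{7}$$

If $s=0$, we are done.

**Higher levels.** Let $W=\bigcup_{l>i}\{(x,y):F_l(x,y)\le1/2\}$. Given $S''$, draw three independent bags at each level $l>i$. Let $E_l$ be the intersection of the ordinary error sets of the three trained hypotheses, and put $E=\bigcup_{l>i}E_l$. Each point of $W$ lies in $E$ with probability at least $1/8$, so

$$\mathbb E\,P(W)\le8\,\mathbb E\,P(E).$$

An example lies in $E_l$ with probability at most $(1-q_l)^3$. By Lemma 1(a),

$$\mathbb E\,S''(E)\le\sum_{l>i}\int_0^1 3t^2\,\frac{Cd}{2^lt^2}\,dt\le Cd\,2^{-i}.$$

Moreover, $S(E)\le S''(E)+2k/n$.

Whatever the adversary does, $E$ is a union of $s$ intersections of three error sets. By Sauer's lemma, the family of all such sets has at most $(2n+1)^{3sd}$ traces on $2n$ points. Applying (4) to this family and the clean sample gives

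$$\mathbb E\,P(W)\le C\left(d\,2^{-i}+\frac kn+\frac{sd\log n}{n}\right).$$

Adding (7) and using $2^i\ge n/(16(k+1))$ completes the proof. $\square$

## D PROOF OF THEOREM 4

*Proof.* We may assume $M\le n$, since the bound is trivial otherwise. Let $b$ be the number of discarded examples. Comparing $h_{S'}$ with each fixed $h\in\mathcal H$ gives $\mathbb E\,b\le n\,\mathrm{OPT}+k$.

Given $S''$, the sequence $V$ consists of $M\ge8m$ independent draws from an $\varepsilon$-strongly separable distribution. Lemma 1(b) gives $\mathbb E\,S''(q_V\le3/4)\le Cd/m$. Since $S$ and $S''$ differ in at most $b+k$ positions,

$$\mathbb E\,S(q_V\le3/4)\le\mathrm{OPT}+\frac{2k}n+\frac{Cd}m.\tag{8}$$

For the analysis, form $V^\circ$ from $V$ by discarding every entry drawn from a position that the adversary changed. The number of such entries is binomial with mean at most $M/(16m)$. By Chernoff's bound, it exceeds $M/(8m)$ with probability at most $e^{-M/(48m)}\le1/(2m)$. Outside this event, (2) gives

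$$\{q_V\le1/2\}\subset\{q_{V^\circ}\le5/8\}\subset\{q_V\le3/4\}.\tag{9}$$

Every entry of $V^\circ$ is either $\bot$ or an entry of $S$. Thus $V^\circ$ is specified by $S$ and one of $(n+1)^M$ index sequences.

For a fixed index sequence, the corresponding set $W=\{q_{V^\circ}\le5/8\}$ is independent of the unused entries of $S$. By Hoeffding's lemma, $P(W)-S(W)$ is at most $M/n$ plus a centered sub-Gaussian variable with variance proxy $1/(4n)$. Therefore

$$\mathbb E\max_W\big(P(W)-S(W)\big)_+\le\frac Mn+C\sqrt{\frac{M\log(2n)}n},\tag{10}$$

where the maximum is over all index sequences.

Finally, $L_\varepsilon(f;P)\le P(q_V\le1/2)$. Combining (8), (9) and (10) proves the theorem, because $2k/n$ and the exceptional probability are both at most $1/m$. $\square$

## E PROOF OF THEOREM 5

*Proof.* We may assume $n_0\le n/2$, since the bound is trivial otherwise. Put $n_1=n-n_0$.

**Rounding.** Fix an example $(x,y)$ with confidence $r=r_\mu(x,y)$. Throughout $B(x,\varepsilon)$, the label $y$ has vote at least $r$ and every other label has vote at most $1-r$. Hence $f$ is robust at $(x,y)$ if $\theta<r$. It is also robust if $g$ is robust there and $\theta\ge1-r$.

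Since $\Pr[\theta\ge t]=1/(2t)$ for $t\in[1/2,1]$, the failure probability is at most

$$\psi(r)=\begin{cases}\dfrac{1-r}{2r},&r\ge1/2,\\[6pt] 1-\dfrac{r}{2(1-r)},&r<1/2.\end{cases}$$

This function is $2$-Lipschitz and takes values in $[0,1]$. The inequality $z+1/z\ge2$ shows that $\psi(r)\le\frac12(1/r-1)$ for all $r\in(0,1]$.

**A good candidate.** Let $g^*\in\mathcal G$ be trained on exactly the clean positions among the first $n_0$. Their number is $j\sim\mathrm{Bin}(n_0,1-\eta)$. Given these positions, their entries are independent draws from $P$. Theorem 2 with $k=0$ gives

$$\mathbb E\,L_\varepsilon(g^*;P)\le Cd\,\mathbb E(j+1)^{-1}\le Cd/n_0.$$

**Confidence on the clean examples.** The uniform mixture has finite cross-entropy. A minimizer $\mu$ therefore exists and has positive confidence on every retained example. The derivative of the objective from $\mu$ toward the point mass at $g^*$ is nonnegative, which gives

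$$\sum_{e:\ g^*\text{ robust at }e}\frac1{r_\mu(e)}\le n_1,$$

where $e$ ranges over the last $n_1$ examples.

Suppose that $N$ of these examples are clean and that $g^*$ is not robust at $b$ of the clean ones. Then

$$\sum_{e\text{ clean}}\psi(r_\mu(e))\le b+\frac{n_1-(N-b)}2=\frac{n_1-N}2+\frac{3b}2.\tag{11}$$

The right side has expectation at most $\eta n_1/2+Cn_1d/n_0$.

**Generalization.** Condition on the first $n_0$ examples and on which positions are clean. Because the adversary is online, $\mathcal G$ is now fixed and the $N$ later clean examples are independent draws from $P$.

The functions $r_\mu$ form the convex hull of at most $2^{n_0}$ indicator functions. Symmetrization, contraction and the finite-class Rademacher bound give

$$\mathbb E\sup_\mu\Big(N\,\mathbb E_P\psi(r_\mu)-\sum_{e\text{ clean}}\psi(r_\mu(e))\Big)\le C\sqrt{n_0n_1}.$$

Also, $\mathbb E|N-(1-\eta)n_1|\le\sqrt{n_1}$. Combining these estimates with (11) and dividing by $(1-\eta)n_1$ yields

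$$\mathbb E\,L_\varepsilon(f;P)\le\frac\eta{2(1-\eta)}+C\left(\frac d{n_0}+\sqrt{\frac{n_0}n}\right).$$

The choice of $n_0$ proves the upper bound.

**Optimality.** We use the argument of Kearns & Li (1993). Let the two hypotheses agree on $B(x_0,\varepsilon)$ and disagree on $B(x_1,\varepsilon)$. Put mass $\eta/(1-\eta)$ at $x_1$ and the rest at $x_0$, with labels given by either hypothesis. The adversary always supplies $x_1$ with the other hypothesis's label.

The two cases produce the same law for the sample. Every classifier errs at $x_1$ in at least one of them, so the two expected errors have average at least $\eta/(2(1-\eta))$. $\square$
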